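# Recovering from Error by Belief Update: A Trade-off Between Surprises and Indeterminacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern showed that Katsuno–Mendelzon update keeps correct beliefs correct as long as every change is observed in sufficient detail. We ask how far this guarantee extends once a change has been missed. Suppose that there are finitely many worlds, that the world stops changing, and that the agent may observe any true formula. Let $s$ be the worst-case number of observations that contradict her beliefs. We show that $s$ is also the number of rounds of information that she needs to regain correct beliefs. Let $b$ be the largest number of worlds that one update can produce from a single world. We prove that the largest number $N(b,s)$ of worlds on which some update operator meets both bounds satisfies
$$\log N(b,s)=\Theta\Big(\log\tbinom{b+s}{b}\Big),$$
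with absolute constants. On $k$ primitive propositions, $b=s=k$ is achievable, and $\max(b,s)$ cannot be $o(k)$. For fixed $b$, the least $s$ is $\Theta(2^{k/b})$. If distances are totally ordered, then $bs\ge 2^k-1$.

## 1. Introduction

An agent who tracks a changing world will sometimes miss a change. Her beliefs then become false, and we would like later observations to put them right. In this paper we study whether *belief update* (Katsuno & Mendelzon, 1991) does so, and at what cost.

Our starting point is the analysis of Friedman and Halpern (1999), henceforth FH. They represent update as conditioning in a system of runs. Because their model contains the actual world as well as the agent, they can ask whether her beliefs are true. Their Theorem 6.4 says that correct beliefs stay correct if the agent receives *sufficient information* about each change. They then raise the hope that an agent with incorrect beliefs will correct them given enough information, and show by example that update cannot correct beliefs about the past. This leaves open what happens to beliefs about the present.

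We consider the most favorable case, in which the world stays fixed after the missed change and all observations are true. Following FH, call an observation *surprising* if it contradicts the agent's beliefs. The *surprise number* $s$ of an operator is the worst-case number of surprises in such a period. We show that $s$ is also the time that the agent needs to recover. On $k$ propositions, Winslett's operator has $s=k$. Forbus's operator has $s=\infty$ once $k\ge3$.

It is easy to recover quickly by giving up: an agent who answers each surprise by believing only what she has just observed has $s=1$. We therefore also measure how indeterminate an operator is. Its *width* $b$ is the largest number of worlds that one update can produce from one world.

A counting argument shows that there can be at most about $b^s$ worlds. Our main result is that the true limit is $\binom{b+s}{b}$, up to a constant factor in the logarithm, for all $b$ and $s$. The difference can be large. For width 2, counting would permit recovery after about $k$ surprises, but every update operator can be surprised $\Omega(2^{k/2})$ times. For totally ordered distances the limit falls to $bs+1$ worlds.

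Convergence to the truth has been studied for revision and related operators (Kelly, 1999; Baltag, Gierasimczuk, & Smets, 2019; Schwind, Everaere, & Konieczny, 2026), and counting surprises is a form of the mistake-bound model of Littlestone (1988). Berger, Lehmann, and Schlechta (1999) give a semantics for iterated update by ranked histories, which does not satisfy all the Katsuno–Mendelzon postulates. For operators that do satisfy them, FH's Theorem 6.4 is the closest result that we know. We know of no earlier bound on their recovery time.

Section 2 reviews the framework, and Section 3 characterizes recovery. Section 4 gives the bounds, and Section 5 compares their consequences. Section 6 shows that the lower bound fails if distances may depend on the history. We conclude in Section 7 with related combinatorial work. The two longer proofs are in the appendix.

## 2. The Framework

An *update structure* consists of a finite set $W$ of worlds and a distance function $d$ on $W$. Distances lie in a partially ordered set with least element $0$, and $d(w,u)=0$ exactly when $w=u$. We write $N=|W|$ and assume that $N\ge2$.

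Write $u\prec_w v$ if $d(w,u)<d(w,v)$, and $u\preceq_w v$ if $u\prec_w v$ or $u=v$. Each $\prec_w$ is a strict partial order with least element $w$, and every family of such orders comes from a distance function. The structure is *ranked* if each $\prec_w$ is the strict part of a total preorder. This is the case whenever distances are totally ordered.

We identify formulas and belief sets with sets of worlds, and define
$$B\diamond O=\bigcup_{w\in B}\min\nolimits_{\prec_w}(O).$$
Over a finite language, these are exactly the operators that satisfy the Katsuno–Mendelzon postulates U1–U8 (see FH, Theorem 6.1). They are also exactly the operators realized by FH's class of systems $\mathcal C^U$ (FH, Theorem 6.2). In the system that FH construct from a structure, the world may pass through any sequence of states, and the agent may observe any formula true at the current state. We work directly with the structure.

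Beliefs $B$ are *correct* at $w$ if $w\in B$. An observation $O$ gives *sufficient information* about a change from $w$ to $w'$ if $w'\in\{w\}\diamond O$. FH's Theorem 6.4 says that these two conditions make $B\diamond O$ correct at $w'$.

The *width* of a structure is the maximum of $|\{w\}\diamond O|$ over all $w$ and $O$. Equivalently, it is the largest size of an antichain in any of the orders $\prec_w$. An update of width $b$ multiplies the number of worlds considered possible by at most $b$.

## 3. Capturing Recovery

An *episode* consists of a world $t$, a nonempty set $B_0$ of worlds, and a finite sequence of observations $O_1,O_2,\dots$ that all contain $t$. We put $B_i=B_{i-1}\diamond O_i$. Here $t$ is the state at which the world has come to rest, and $B_0$ is what the agent believed before it got there.

The observation $O_i$ is *surprising* if $B_{i-1}\cap O_i=\emptyset$. A *round* is a block of consecutive observations whose intersection is $\{t\}$. Thus a round refutes every false world at least once.

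A *detour* to $t$ of length $L$ is a sequence $w_0,\dots,w_L$, in which only $w_L$ equals $t$, such that
$$w_i\ne w_{i-1}\quad\text{and}\quad w_i\preceq_{w_{i-1}}t\qquad(1\le i\le L).$$

**Theorem 3.1:** *In every update structure the following three quantities, which may be infinite, are equal:*

*(a) the supremum of the number of surprising observations in an episode;*

*(b) the least $n$ such that, in every episode, $t\in B_i$ whenever $O_1,\dots,O_i$ contains $n$ disjoint rounds;*

*(c) the supremum of the lengths of detours.*

**Proof:** Given a detour $w_0,\dots,w_L=t$, let $B_0=\{w_0\}$. For $i=1,\dots,L$, let the agent observe $\{w_{i-1},t\}$ and then $\{w_i,t\}$. Each such pair is a round, its second observation is surprising, and it leaves her with beliefs $\{w_i\}$. She is surprised $L$ times, and is still wrong after $L-1$ rounds. Hence (a) and (b) are at least (c).

Now suppose that (c) is finite. Let $f(w,t)$ be the greatest length of a detour from $w$ to $t$, so that $f(w,t)=0$ exactly when $w=t$. By prefixing $w$ to a detour from $u$, we see that
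$$u\prec_w t\ \Longrightarrow\ f(u,t)<f(w,t)\qquad\text{for distinct }w,u,t.\tag{1}$$
In an episode, let $e_i=\min_{w\in B_i}f(w,t)$, and let $w$ attain this minimum. The world $w$ stays in the belief set until some observation $O$ excludes it. At that point, since $t\in O$, there is a $\prec_w$-minimal $u\in O$ with $u\preceq_w t$. This $u$ enters the belief set, and $f(u,t)<f(w,t)$.

Thus $e_i$ never increases. It decreases at each surprise, and over each round that starts with $e_i>0$. Since $e_i=0$ exactly when $t\in B_i$, both (a) and (b) are at most (c). ∎

We call the common value the *surprise number* $s$. Note that if any function with values in $\{1,\dots,s\}$ on pairs of distinct worlds satisfies (1), then the surprise number is at most $s$, since the function decreases along detours.

Theorem 3.1 says exactly when the correctness hypothesis of FH's theorem can be dropped. Suppose that $s$ is finite and that the world rests for $s$ rounds. Then the agent's beliefs become correct, whatever they were, and they stay correct as long as information is sufficient. Moreover, if she starts with correct beliefs and the world changes $c$ times, then true observations surprise her at most $cs$ times.

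**Example 3.2:** Let $W=\{0,1\}^k$. For Winslett's (1988) operator, $u\prec_w v$ if the coordinates on which $u$ differs from $w$ form a proper subset of those on which $v$ does. Hamming distance satisfies (1), and flipping coordinates one at a time gives a detour of length $k$. Hence $s=k$. By Sperner's theorem, the width is $\binom{k}{\lfloor k/2\rfloor}$.

For Forbus's (1989) operator, $d$ is Hamming distance. Let $k\ge3$, and pad the following words with zeros. Each of $000$ and $001$ is closer to the other than to $t=110$. An agent who believes $\{000\}$ and alternately observes $\{001,110\}$ and $\{000,110\}$ is surprised at every step, and never considers the true world possible. Hence $s=\infty$. ∎

## 4. The Cost of Recovery

We begin with ranked structures, where double counting suffices.

**Theorem 4.1:** *A ranked structure with width at most $b$ and surprise number at most $s$ has at most $bs+1$ worlds. If $bs\ge2$, there is such a structure with $bs$ worlds.*

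**Proof:** We count the triples of distinct worlds with $u\prec_w t$.

For fixed $w$, the other $N-1$ worlds fall into levels of $\prec_w$ of size at most $b$. This gives at least $\frac12\big((N-1)^2-b(N-1)\big)$ triples for each $w$.

For fixed $t$, the function $f(\cdot,t)$ splits the other worlds into at most $s$ classes. By (1), $u$ lies in a lower class than $w$. This gives at most $\frac12\big((N-1)^2-(N-1)^2/s\big)$ triples for each $t$. Comparing the two counts yields $N-1\le bs$.

For the example, take $W=\mathbb Z_s\times\{1,\dots,b\}$. For $u\ne w$, let $d(w,u)$ be the element of $\{1,\dots,s\}$ congruent to $u_1-w_1$ modulo $s$. The levels have size at most $b$, and $d$ itself satisfies (1). ∎

Partial orders can do much better. For $b,s\ge1$, let $N(b,s)$ be the largest number of worlds in an update structure with width at most $b$ and surprise number at most $s$. Deleting worlds increases neither parameter, so smaller sizes are attained too. The following is our main result.

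**Theorem 4.2:** *Let $m=\min(b,s)$ and $h=\lfloor\max(b,s)/m\rfloor+1$. Then*
$$h^m\le N(b,s)\le h^{135m}.$$
*Consequently, $\binom{b+s}{b}^{1/4}\le N(b,s)\le\binom{b+s}{b}^{135}$.*

**Proof:** The second statement follows from the first, because $h\ge2$ and
$$h^m\le\tbinom{b+s}{m}\le(e(h+1))^m\le h^{4m}.$$

For the constructions, take $W=\mathbb Z_h^m$. For $u\neq w$, let $j(w,u)$ be the first coordinate on which they differ. We describe $\prec_w$ by partitioning $W\setminus\{w\}$ into chains, with worlds in different chains incomparable.

If $s=m$, use one chain for each value of the pair $(j,u_j)$, where $j=j(w,u)$, and order each chain arbitrarily. There are $m(h-1)\le b$ chains. If $u$ and $t$ are distinct members of one chain, then $j(u,t)>j(w,t)$. So $m+1-j(w,t)$ satisfies (1).

If $b=m$, use one chain for each value of $j=j(w,u)$. Order it by $(u_j-w_j)\bmod h$, breaking ties arbitrarily. Consider the function
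$$(m-j)(h-1)+\big((t_j-w_j)\bmod h\big),\qquad j=j(w,t),$$
whose values are at most $m(h-1)\le s$. Suppose that $u$ precedes $t$ in a chain of $w$. Then either $j(u,t)>j$, or $u_j$ lies strictly between $w_j$ and $t_j$ on the cycle. In both cases replacing $w$ by $u$ lowers the function, so (1) holds.

The upper bound is harder. The difficulty is that one chain may contain both nearby and remote worlds, so we cannot count chains separately at each scale. Instead we weight each world by the number of chains that it uses, and consider a minimal set whose weight is too large. Deleting the neighborhoods of randomly chosen worlds then empties enough chains to produce a smaller such set. See Appendix A.2. ∎

We have not tried to optimize the constant 135. When one parameter is fixed, we can find the exact exponent.

**Theorem 4.3:** *For all $b,s\ge1$,*
$$N(b,s)\le\min\{\,1+b+\dots+b^s,\ \ 3(3bs)^b\,\}.$$
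*Hence $N(b,s)=\Theta(b^s)$ for fixed $s$, and $N(b,s)=\Theta(s^b)$ for fixed $b$.*

**Proof:** See Appendix A.1 for the inequality. The matching lower bounds are those of Theorem 4.2. ∎

## 5. Synthesis

Table 1 collects the consequences for a language with $k$ independent propositions, so that $N=2^k$.

| Operator | Width | Surprise number |
|---|---|---|
| Winslett | $\binom{k}{\lfloor k/2\rfloor}$ | $k$ |
| Forbus, $k\ge 3$ | $\binom{k}{\lfloor k/2\rfloor}$ | $\infty$ |
| Any ranked operator | $b$ | at least $(2^k-1)/b$ |
| Best of fixed width | $b$ | $\Theta(2^{k/b})$ |
| Narrowest with $s\le k^c$, for fixed $c>1$ | $\Theta(k/\log k)$ | at most $k^c$ |
| Construction of Theorem 4.2 with $h=2$ | $k$ | at most $k$ |

*Table 1: Width and recovery on $k$ propositions.*

In the fifth row, the lower bound comes from $2^k\le3(3bs)^b$. The upper bound comes from Theorem 4.2 with $b=\lceil k/((c-1)\log_2k)\rceil$, for which $h\ge k^{c-1}$ when $k$ is large.

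The last row is optimal up to a constant factor. Indeed, every operator satisfies
$$k\le135\,m\log_2h\le135\,m(h-1)\le135\max(b,s).$$

Thus Winslett's recovery time can be had with exponentially less indeterminacy than her operator allows. This requires incomparable distances, since a ranked operator must have $\max(b,s)\ge\sqrt{2^k-1}$. Allowing partial orders is one of the standard differences between update and revision. For recovery, it makes an exponential difference.

## 6. Extensions

FH point out that their representation of update relies on a distance function that stays the same throughout a run. Our lower bound relies on this too.

FH compare two histories with the same initial state at their first point of difference, preferring the one that makes the smaller change there. Suppose that we have distance functions $d_1,\dots,d_r$, and make this comparison using $d_j$, where $j-1$ is the number of earlier changes of state modulo $r$. The agent considers possible the endpoints of the most preferred histories consistent with her observations.

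Any step consistent with the current observation can be continued. So these are exactly the histories in which each step is minimal under the distance function then in force. If each $d_j$ has width at most $b$, then each such history has at most $b$ such continuations.

**Proposition 6.1:** *Let $W=\{0,\dots,b-1\}^r$, with $b\ge2$. There are $d_1,\dots,d_r$ of width at most $b$ for which true observations surprise this agent at most $2r-1$ times in any period in which the world does not change.*

**Proof:** Under $d_j$, partition $W\setminus\{w\}$ into $b$ chains according to coordinate $j$. In each chain, put first the worlds that agree with $w$ on coordinates $1,\dots,j-1$.

Let $t$ be the true world, and take any most preferred history at the start of the period. Whenever its endpoint $w$ is excluded, continue it with a minimal world $u\preceq_w t$ of the observation. The history changes state at every surprise, and never leaves $t$.

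After at most $r-1$ changes, it has reached $t$ or $d_1$ is in force. From then on, by induction on $j$, the change made under $d_j$ gives an endpoint that agrees with $t$ on coordinates $1,\dots,j$. So at most $r$ further changes occur. ∎

With two continuations per history, a counter thus reduces $\Omega(2^{k/2})$ surprises to $2k-1$. The bound of two is per history and not per world, since several histories may end at the same world with different counters.

## 7. Conclusion

We have determined when update recovers from a missed change, and how its recovery time trades off against its indeterminacy. All of our bounds are for the worst case, with arbitrary true formulas as observations. Restricting the observations may allow faster recovery.

The constructions of Theorem 4.2 adapt prefix routing (Plaxton, Rajaraman, & Richa, 1997) and the finger tables of Chord (Stoica et al., 2001). Xu, Kumar, and Yu (2004) prove a related trade-off between degree and path length for translation-invariant networks, and Abraham, Malkhi, and Manku (2005) beat it by giving up that invariance. Our bound assumes no invariance. It holds because an observation can remove any intermediate world.

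The proof of Theorem 4.3 is a Ramsey-style argument. It is close in spirit to work on ordered nearest-neighbor graphs (Ágoston et al., 2024) and on non-increasing sets in edge colorings (Gishboliner, Jin, & Sudakov, 2023). Those papers treat symmetric distances or colorings, and we do not use their results.

We leave open the best constants in Theorem 4.2. In particular, we do not know whether $N(b,s)\le\binom{b+s}{b}$ always holds.

## Appendix A. Proofs

Fix a structure with width at most $b$ and surprise number at most $s$, and let $f$ be as in (1). Dilworth's (1950) theorem says that a finite partial order with no antichain of size $b+1$ can be partitioned into at most $b$ chains. For each $u$, fix such a partition of $W\setminus\{u\}$ under $\prec_u$. We call its parts the *chains of $u$*.

### A.1 Proof of Theorem 4.3

Fix $w$. Given $t$, start at $w$ and repeatedly move to the least element of the current world's chain that contains $t$. Each move lowers $f(\cdot,t)$, so we reach $t$ within $s$ moves. At most $b$ moves are available from each world. Hence $N\le1+b+\dots+b^s$.

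For the second bound, let $R=3bs$. We construct sets $W=S_0\supseteq S_1\supseteq\cdots$, each with its own linear order, and worlds $t_1,t_2,\dots$ such that:

1. $t_{j+1}\in S_j$, and it comes after every element of $S_{j+1}$ in the order of $S_j$;
2. $f(\cdot,t_{j+1})$ is constant on $S_{j+1}$;
3. if $u$ precedes $v$ in $S_j$, then $f(u,v)\le f(t_i,v)$ for all $i\le j$.

Order $S_0$ arbitrarily. We stop when $j=b$ or $|S_j|\le3$. Otherwise, let $x$ be the first element of $S_j$, and let $y,y'$ be its last two elements. For each $a\in\{x,y,y'\}$, fix some $\bar a\in\{y,y'\}\setminus\{a\}$.

Classify the remaining elements $v$ of $S_j$ by three things: an $a\in\{x,y,y'\}$ that minimizes $f(a,v)$, the chain of $a$ containing $v$, and the value $f(v,\bar a)$. There are at most $R$ classes. Let $S_{j+1}$ be a largest class, ordered by $\prec_a$, and let $t_{j+1}=\bar a$.

Properties 1 and 2 are immediate. If $u$ precedes $v$ in $S_{j+1}$, then $f(u,v)<f(a,v)$ by (1). By the choice of $a$, we have $f(a,v)\le f(t_{j+1},v)$. We also have $f(a,v)\le f(x,v)\le f(t_i,v)$ for $i\le j$, by property 3 for $S_j$. So property 3 persists. Finally, $|S_j|\le3+R|S_{j+1}|$, which gives $|S_j|+2\le R(|S_{j+1}|+2)$.

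Suppose that we reach $S_b$ and that $u$ precedes $v$ in it. Put $t_{b+1}=v$, and let $i<i'\le b+1$. Both $u$ and $t_{i'}$ lie in $S_i$, so $f(t_{i'},t_i)=f(u,t_i)$. Also, $u$ precedes $t_{i'}$ in $S_{i'-1}$, so $f(u,t_{i'})\le f(t_i,t_{i'})$. By (1), $t_i$ and $t_{i'}$ are incomparable under $\prec_u$. This gives an antichain of size $b+1$, which is impossible. Hence $|S_b|\le1$.

Whichever way the construction stops, $N+2\le3R^b$. ∎

### A.2 Proof of the Upper Bound in Theorem 4.2

Put
$$p=\lceil b/m\rceil,\qquad q=\lceil s/m\rceil,\qquad Q=128h^2,\qquad \alpha=\frac{5\ln Q}{p},\qquad \beta=\frac{5\ln Q}{q}.$$
One of $p,q$ equals 1, and $pq\le h$. Note that $\alpha\ge1/p$ and $\beta\ge4/q$.

It is convenient to shift $f$. Let $\ell(u,v)=f(u,v)+q$ for $u\ne v$, and $\ell(u,u)=0$. Let $\rho(u,v)=\min\{\ell(u,v),\ell(v,u)\}$. By (1), if $v$ and $v'$ lie in the same chain of $u$, then
$$\rho(v,v')<\max\{\ell(u,v),\ell(u,v')\}.\tag{2}$$

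An *$r$-cluster* is a set on which $\rho$ is at most $r$. For $r\le q$, an $r$-cluster has at most one element, and $W$ is an $(s+q)$-cluster.

For $r\ge1$, call $t$ an *$r$-target* of $u$ if $\ell(u,t)=\rho(u,t)=r$. If $\rho(u,v)=r\ge1$, then at least one of $u,v$ is an $r$-target of the other. By (2), the $r$-targets of $u$ that lie in a single chain of $u$ form an $(r-1)$-cluster.

Let $c_r(u,X)$ be the number of chains of $u$ that contain some $v\in X$ with $\ell(u,v)\le r$. It is monotone in both $r$ and $X$.

**Lemma A.1:** *Let $Y\subseteq X$, let $t\in X$ be an $r$-target of $u$, and suppose that $\rho(v,t)\ge r$ for all $v\in Y$. Then the chain of $u$ containing $t$ is counted by $c_r(u,X)$ but not by $c_r(u,Y)$.*

**Proof:** The world $t$ witnesses the first claim. If the chain contained some $v\in Y$ with $\ell(u,v)\le r$, then (2) would give $\rho(v,t)<r$. ∎

For a $\theta$-cluster $X$ and integers $0\le\lambda\le\theta$ and $n\ge Q$, define
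$$M(X;\theta,\lambda,n)=\sum_{u\in X}\exp\Big(-\alpha\max\{c_\lambda(u,X),\ c_\theta(u,X)-n\}\Big).$$
In words, each world pays $\alpha$ for each chain that it uses, but up to $n$ chains used only beyond radius $\lambda$ are free.

**Proposition A.2:** *$M(X;\theta,\lambda,n)\le e^{\beta\theta}\,n^{3(\theta-\lambda)}$.*

The theorem follows by taking $X=W$ and $\lambda=\theta=s+q$. This gives $Ne^{-\alpha b}\le e^{\beta(s+q)}$. Since $b/p\le m$, $s/q\le m$, and $Q\le h^9$, we obtain
$$N\le Q^{10m+5}\le h^{135m}.$$

**Proof of Proposition A.2:** Take a counterexample with $\theta$ least and, subject to this, $|X|$ least. Each summand is at most 1, so $|X|\ge2$, and therefore $\theta>q$. If $\lambda=\theta$, then neither side depends on $n$, and we take $n=Q$.

Write $M$ for the sum and $\mu(u)$ for the summand at $u$. Let $\nu=\mu/M$, a probability measure on $X$.

*Step 1: Clusters of smaller radius are light.* Let $Y\subseteq X$ be an $r$-cluster with $0\le r<\theta$. By monotonicity of $c$ and minimality of $\theta$,
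$$\mu(Y)\le M(Y;r,\min(\lambda,r),n)\le e^{\beta r}n^{3(r-\min(\lambda,r))}.$$
Dividing by $M>e^{\beta\theta}n^{3(\theta-\lambda)}$, we get
$$\nu(Y)\le e^{-\beta(\theta-r)},\qquad\text{and}\qquad \nu(Y)\le n^{-3}e^{-\beta(\theta-r)}\ \text{ if }\lambda<\theta.\tag{3}$$

*Step 2: Passing to a well-spread subset.* We find $Z\subseteq X$ and an integer $j$ with $\theta-q\le j\le\theta$ such that, for $\pi=\nu(\cdot\mid Z)$:

- (i) $\nu(Z)\ge1/(2q)$;
- (ii) $(\pi\times\pi)\{(u,v):\rho(u,v)\le j\}\ge1/2$;
- (iii) $\pi(Y)\le n^{-3}e^{-\beta(j-1-r)}$ for every $r$-cluster $Y\subseteq Z$ with $0\le r<j$.

If $\lambda<\theta$, then $Z=X$ and $j=\theta$ work, by (3). The same choice works if $\lambda=\theta$ and $q=1$, since then $e^{-\beta}=Q^{-5}\le n^{-3}$.

In the remaining case, $\lambda=\theta$, $n=Q$, and $p=1$, so $e^\alpha=Q^5$. Let $\varepsilon=1/(8q^2)$. For $u\in X$, let $j(u)$ be the largest $r$ with $\theta-q<r\le\theta$ such that the $r$-targets of $u$ have $\nu$-measure at least $\varepsilon$. If there is no such $r$, let $j(u)=\theta-q$. There are $q+1\le2q$ possible values, so some $Z=\{u:j(u)=j\}$ satisfies (i).

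For $u\in Z$, the $r$-targets of $u$ with $j<r\le\theta$ have total measure at most $q\varepsilon$. Since $X$ is a $\theta$-cluster, the pairs in $Z\times Z$ with $\rho>j$ have $(\nu\times\nu)$-measure at most
$$2\nu(Z)q\varepsilon\le\nu(Z)^2/2.$$
This proves (ii).

For (iii), let $Y\subseteq Z$ be an $r$-cluster with $r<j$. If $j=\theta-q$, then (3) and $e^{\beta q}=Q^5$ give $\nu(Y)\le Q^{-5}e^{-\beta(j-r)}$.

If $j>\theta-q$, let $Y_t=\{u\in Y: t\text{ is a }j\text{-target of }u\}$. We have $\sum_t\nu(t)\nu(Y_t)\ge\varepsilon\nu(Y)$, so $\nu(Y_t)\ge\varepsilon\nu(Y)$ for some $t\in X$. Every $v\in Y_t$ has $\rho(v,t)=j$. By Lemma A.1, each $u\in Y_t$ satisfies
$$c_r(u,Y_t)\le c_j(u,Y_t)\le c_\theta(u,X)-1.$$
Hence $e^\alpha\mu(Y_t)\le M(Y_t;r,r,n)\le e^{\beta r}$, and so $\nu(Y)\le\varepsilon^{-1}Q^{-5}e^{-\beta(\theta-r)}$.

In both cases $\pi(Y)\le16q^3Q^{-5}e^{-\beta(j-r)}$. This proves (iii), because $16q^3\le Q^2$.

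*Step 3: Finding a radius at which the density drops.* Let $\delta_r=(\pi\times\pi)\{\rho\le r\}$ and $z=e^{\beta/4}$. Note that $j\ge1$ and $e^{1/q}\le z\le Q^{5/4}$. Singletons are $0$-clusters, so (iii) gives
$$\delta_0\le\max_u\pi(u)\le n^{-3}z^{-(j-1)}<z^{-j}/2.$$
Since $\delta_j\ge1/2$, there is a largest $\lambda'\in\{1,\dots,j\}$ with $\delta_{\lambda'-1}<\delta_{\lambda'}/z$. Put
$$T=j-\lambda',\qquad E=z^T,\qquad \Delta=\delta_{\lambda'}-\delta_{\lambda'-1},\qquad\kappa=e^\alpha-1.$$

By the maximality of $\lambda'$, we have $\delta_{\lambda'}\ge1/(2E)$. Also, $1-1/z\ge1-e^{-1/q}\ge1/(2q)$. Therefore
$$\Delta\ge\frac1{4qE}.\tag{4}$$

Next, $\kappa(z-1)\ge8$. Indeed, if $p=1$, then $\kappa=Q^5-1$ and $z-1\ge1/q$. If $q=1$, then $z-1\ge Q$ and $\kappa\ge1/p$. As $\Delta\ge(z-1)\delta_{\lambda'-1}$, it follows that
$$\delta_{\lambda'-1}\le\kappa\Delta/8.\tag{5}$$

By (iii), the $\lambda'$-targets of a world $u$ that lie in a single chain of $u$ have $\pi$-measure at most $\eta=n^{-3}E^{-4}$. Let $n'=\lceil n^2E^2\rceil$, so that $Q\le n'\le2n^2E^2$. By (4) and $n\ge64q$,
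$$n'\eta\le\frac{2}{nE^2}\le\frac\Delta8.\tag{6}$$

*Step 4: Random deletion.* Draw $t_1,\dots,t_{n'}$ independently from $\pi$, and let
$$X'=\{u\in Z:\rho(u,t_i)\ge\lambda'\text{ for all }i\}.$$
Then $X'$ is a $\theta$-cluster, and $|X'|<|X|$ because $t_1\notin X'$. Let $a(u)\le n'$ be the number of chains of $u$ that contain a drawn $\lambda'$-target of $u$.

Fix $u\in Z$. Let $x(u)=\pi\{t:\rho(u,t)<\lambda'\}$, and let $y(u)$ be the $\pi$-measure of the $\lambda'$-targets of $u$. Follow the quantity $\mathbf 1[u\in X']\,e^{\alpha a(u)}$ as the draws are made, starting from the value 1. Whatever the earlier draws were, the next draw multiplies it by

- $0$, with probability $x(u)$;
- $1+\kappa$, if it is a $\lambda'$-target in a chain not yet counted, which has probability at least $\max\{y(u)-n'\eta,0\}$;
- $1$, otherwise.

Its final expectation is therefore at least $\varphi(u)^{n'}$, where
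$$\varphi(u)=1-x(u)+\kappa\max\{y(u)-n'\eta,0\}\ge0.$$

The $\pi$-average of $x$ is $\delta_{\lambda'-1}$, and that of $y$ is at least $\Delta/2$. By (5) and (6), the $\pi$-average of $\varphi$ is at least $1+\kappa\Delta/4$. This in turn is at least $(1+\kappa)^{\Delta/4}$, since $\Delta\le1$. By Jensen's inequality, some outcome of the draws satisfies
$$\sum_{u\in X'}\pi(u)e^{\alpha a(u)}\ge e^{\alpha n'\Delta/4}.\tag{7}$$
Fix such an outcome.

*Step 5: The contradiction.* Let $u\in X'$. By Lemma A.1 and $a(u)\le n'$,
$$\max\{c_{\lambda'}(u,X'),\ c_\theta(u,X')-n'\}\le c_\theta(u,X)-a(u).$$
Also, $\mu(u)\le e^{-\alpha(c_\theta(u,X)-n)}$. So the summand of $M(X';\theta,\lambda',n')$ at $u$ is at least $e^{-\alpha n}e^{\alpha a(u)}\mu(u)$. Using (7), (i), and $M>e^{\beta\theta}$, we obtain
$$M(X';\theta,\lambda',n')>\frac{e^{\beta\theta}}{2q}\,e^{\alpha n'\Delta/4-\alpha n}.$$

By the minimality of $|X|$, and since $\theta-\lambda'\le T+q$, the left side is at most $e^{\beta\theta}(n')^{3(T+q)}$. Taking logarithms and using $1/\alpha\le p$,
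$$\frac{n'\Delta}{4}<n+p\big(\ln2q+3(T+q)\ln n'\big).\tag{8}$$

By (4) and $n\ge128h^2$, the left side of (8) is at least $n^2E/(16q)\ge8hnE$.

For the right side, we have $\ln2q\le q$ and $T=4\ln E/\beta\le q\ln E$. We also have
$$\ln n'\le1+2\ln n+2\ln E\le n(1+\ln E),\qquad(1+\ln E)^2\le2E.$$
So the right side of (8) is at most $n+pq(1+6nE)\le8hnE$. This contradicts (8). ∎
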